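# The farthest-element rule for two linear mappings has no last-iterate rate and need not converge in norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel algorithms of Gebrie and Wangkeeree for split systems of equilibrium and fixed point problems evaluate several mappings and keep the output farthest from the current point. We study this rule with a constant relaxation parameter $\lambda\in(0,1]$. For every $\lambda$ and $N$ we construct two linear firmly nonexpansive mappings of a Euclidean space for which $N$ steps raise the fixed point residual of a unit vector from order $1/(1+\lambda N)$ to an absolute constant. No family of nonexpansive mappings allows growth of larger order. In $\ell^2$, for every $\lambda$ and every positive null sequence, we construct such a pair with an orbit whose residual exceeds that sequence infinitely often. Another such pair has a weakly convergent orbit for which neither the iterates nor their Cesàro means converge in norm. None of the examples relies on ties.

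*AMS Mathematics Subject Classification (2020):* 47H09; 47J25; 65K10; 68W10.

*Key words and phrases:* split fixed point problem; parallel algorithm; farthest element; Mann iteration; last iterate; strong convergence

## 1. Introduction

A split inverse problem [6] asks for a solution of one problem whose image under a bounded linear operator solves a second problem. Gebrie and Wangkeeree [8] treat the case in which both are finite systems of equilibrium and fixed point problems. Their algorithms merge parallel computations in two ways. Steps 3 and 8 take an average. Steps 5 and 7 keep only the farthest element, as in [1, 10]. We ask what is lost by the second choice.

Let $U_1,\dots,U_m$ be nonexpansive mappings of a real Hilbert space $H$ with a common fixed point, and put

$$\operatorname{res}(x)=\max_i\|x-U_ix\|.$$

With constant parameters, and with the other parts of the problem trivial, both farthest-element steps of [8] become

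$$x_{n+1}=(1-\lambda)x_n+\lambda U_{i_n}x_n,\qquad i_n\in\arg\max_i\|x_n-U_ix_n\|. \tag{1.1}$$

Averaging with equal weights gives instead

$$x_{n+1}=(1-\lambda)x_n+\frac\lambda m\sum_{i=1}^mU_ix_n. \tag{1.2}$$

Let $\lambda<1$. Iteration (1.2) has $\operatorname{res}(x_n)=O(n^{-1/4})$, and it converges in norm for linear mappings [2]. Iteration (1.1) converges weakly, and the best of its first $n$ residuals is $O(n^{-1/2})$; see Lemma 2.1.

More is known for metric projections with $\lambda=1$, where (1.1) is the remotest-set method [3]. It is then the Polyak subgradient method for the largest distance to the sets, so its last iterate has residual $O(n^{-1/4})$ by a theorem of Zamani and Glineur [15]. For closed subspaces it converges in norm by Jones's theorem on greedy approximation [12]; see Borodin and Kopecká [5].

Theorems 3.6 and 3.14 of [8] assert norm convergence in general. Their proof infers $x_n\to p$ from the facts that $p$ is a weak cluster point and that $\|x_n-p\|$ converges. This inference is invalid, as the example of Genel and Lindenstrauss [9] already shows. That example is nonlinear, as are Hundal's [11] and the recent example of Bauschke and Tung on Cesàro means [4]. The divergent products of linear projections of Paszkiewicz [14] and of Kopecká and Müller [13] use an order prescribed from outside, which the remotest-set rule cannot produce.

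We show that the guarantees for averages and for projections fail for (1.1) with only two mappings, both linear and firmly nonexpansive. For every constant $\lambda\in(0,1]$ we prove the following.

* In finite dimensions, the residual after $N$ steps can be an absolute constant times the initial distance to the solution, however large $N$ is. The dimension depends on $N$. Along the way the residual grows at the largest possible order (Theorem 3.4).
* In $\ell^2$, a single orbit can violate any prescribed rate infinitely often (Theorem 3.6).
* In $\ell^2$, the iterates and their Cesàro means can fail to converge in norm (Theorem 3.7).

These are three separate examples, and each depends on $\lambda$. Two mappings is the least possible number, since (1.1) and (1.2) coincide for $m=1$.

Moving a vector through an orthonormal sequence by slow quarter turns is a pattern taken from [11, 14]. An auxiliary tensor factor used as a clock is familiar from [7]. The main new ingredient is a 24-dimensional block in which the rule lengthens its own step by a fixed factor while losing almost no norm.

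Section 2 contains the standard estimates and a device for removing ties. Section 3 gives the constructions and applies them to the algorithms of [8].

## 2. Preliminaries

We write $R_\alpha$ for the plane rotation through the angle $\alpha$. Constants implied by $O(\cdot)$ and $\asymp$ are absolute unless we say otherwise. The first lemma collects standard facts.

**Lemma 2.1.** *Let $d$ be the distance from $x_0$ to the set of common fixed points of $U_1,\dots,U_m$.*

*(i) For $0<\lambda\le1$, every orbit of (1.1) satisfies $\operatorname{res}(x_{n+l})\le(1+2\lambda l)\operatorname{res}(x_n)$.*

*(ii) For $0<\lambda<1$, every orbit of (1.1) converges weakly to a common fixed point, and $\lambda(1-\lambda)\sum_n\operatorname{res}(x_n)^2\le d^2$.*

*(iii) For $0<\lambda<1$, the orbit of (1.2) satisfies $\operatorname{res}(x_n)\le\sqrt{2m}\,d\,[\lambda(1-\lambda)(n+1)]^{-1/4}$. It converges in norm if the mappings are linear.*

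*Proof.* Put $T_i=(1-\lambda)I+\lambda U_i$.

(i) We have $\|T_ix-z\|\le\|x-z\|+\lambda\operatorname{res}(z)$. Taking $z=x_n$ gives $\|x_{n+l}-x_n\|\le\lambda l\operatorname{res}(x_n)$, and $\operatorname{res}$ is 2-Lipschitz.

(ii) For a common fixed point $p$,

$$\|T_ix-p\|^2\le\|x-p\|^2-\lambda(1-\lambda)\|x-U_ix\|^2.$$

Summation gives the estimate. Demiclosedness and Opial's lemma give weak convergence.

(iii) Let $\bar U$ be the average of the $U_i$. The sequence $\|x_n-\bar Ux_n\|$ is nonincreasing, so (ii) applied to $\bar U$ bounds it by $d[\lambda(1-\lambda)(n+1)]^{-1/2}$. Summing $\|x-U_ix\|^2\le2\langle x-U_ix,x-p\rangle$ over $i$ gives $\operatorname{res}(x)^2\le2m\|x-\bar Ux\|\,\|x-p\|$, and the rate follows. In the linear case the iteration operator $T$ satisfies $\|T^n(I-T)\|\to0$, and $H=\ker(I-T)\oplus\overline{\operatorname{ran}}(I-T)$. □

From now on $\lambda\in(0,1]$ is fixed. It is convenient to construct the $T_i$ rather than the $U_i$.

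**Definition 2.2.** A linear operator $T$ is *admissible* if $\|I-T\|\le\lambda/2$ and $\|x-Tx\|^2\le\lambda\langle x-Tx,x\rangle$ for all $x$. Equivalently, $U=I-\lambda^{-1}(I-T)$ is firmly nonexpansive and $\|I-U\|\le1/2$. A *test pair* is a pair $U_1,U_2$ of such linear mappings whose only common fixed point is $0$.

Admissibility is preserved by orthogonal sums. If $R$ is orthogonal, $0<\mu<1$ and $\|x\|=1$, then

$$\|x-\mu Rx\|^2=(1-\mu)^2+2\mu\,(1-\langle x,Rx\rangle). \tag{2.1}$$

Since $\langle x-\mu Rx,x\rangle\ge1-\mu$, the operator $\mu R$ is admissible whenever

$$\|I-\mu R\|^2\le\min\{\lambda(1-\mu),\ \lambda^2/4\}. \tag{2.2}$$

**Definition 2.3.** A *system* consists of two admissible operators $T_1,T_2$ and a starting vector $x_0$. Put $\ell_i(x)=\|x-T_ix\|$, so that $\lambda\operatorname{res}=\max\{\ell_1,\ell_2\}$. A *word* $w_0w_1\dots$ in the letters $1,2$ determines the orbit $x_{n+1}=T_{w_n}x_n$. Its *margin* at step $n$ is

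$$\ell_{w_n}(x_n)^2-\ell_{3-w_n}(x_n)^2.$$

The word is *greedy* if all margins are nonnegative, and *strictly greedy* if they are all positive.

A greedy word gives an orbit of (1.1). A strictly greedy word gives the only one. For a fixed word, margins add under orthogonal sums of systems and scale quadratically with the starting vector.

**Lemma 2.4.** *Let $1-\lambda/8<\theta<1$. There is $c=c(\lambda,\theta)>0$ with the following property. For every word of length $N$ with $S$ changes of letter, there is a finite-dimensional system with $\|T_i\|\le\theta$ and a unit starting vector whose margin at each step $n<N$ is at least $c\,\theta^{2n}(c/N)^S$.*

*Proof.* Let $\beta=e^{-\lambda/(8N)}$ and

$$q(t)=\pm\prod_{n:\,w_n\ne w_{n-1}}(t-\beta^{\,n-1/2})=\sum_{l=0}^Sb_lt^l.$$

With the appropriate overall sign, $q(\beta^n)$ is positive when $w_n=1$ and negative when $w_n=2$. Moreover $\sum|b_l|\le2^S$, and $|q(\beta^n)|\ge(c_1/N)^S$ for $n<N$, where $c_1>0$ depends only on $\lambda$.

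Put $\mu_l=\theta\beta^{l/2}\in[1-\lambda/4,\theta]$ and $\delta=\frac12\sqrt{\lambda(1-\theta)}$. On the $l$-th of $S+1$ orthogonal planes let $(T_1,T_2)=(\mu_lR_\delta,\mu_lI)$ if $b_l\ge0$, and interchange the two operators otherwise. Condition (2.2) holds because

$$(1-\mu_l)^2+\delta^2\le\lambda(1-\mu_l)/2\le\lambda^2/8.$$

Give the starting vector a component of squared norm $|b_l|/(2\mu_l(1-\cos\delta))$ in this plane. By (2.1),

$$\ell_1(x_n)^2-\ell_2(x_n)^2=\sum_lb_l\mu_l^{2n}=\theta^{2n}q(\beta^n).$$

The squared starting norm is at most $C(\lambda,\theta)2^S$, and normalizing finishes the proof. □

## 3. Main result

### 3.1. A block that lengthens the step

Repeating one letter never lengthens the step, but alternating two rotations can do so. Powers of words denote repetition.

**Lemma 3.1.** *Let $k$ be sufficiently large and $\phi=\pi/(8k)$. Let $Y$ and $Z$ be the positively oriented rotations of $\mathbb R^3$ through $\phi$ about the second and third coordinate axes, and put $G_1=YZ$, $G_2=ZY^{-1}$. Write the word*

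$$1^k(12)^k1^{k+1} \tag{3.1}$$

*as $w_{-k}\dots w_{3k}$. There are unit vectors $p_{-k},\dots,p_{3k+1}$ with $p_{l+1}=G_{w_l}p_l$ such that the numbers $g_l=\langle p_l,p_{l+1}\rangle$ have the following properties.*

*(a) $g_l\le\langle p_l,G_{3-w_l}p_l\rangle$ for $-k\le l\le3k$.*

*(b) The sequence $g_l$ is constant for $l\le0$, decreasing for $0\le l\le2k$, and constant for $l\ge2k$. Moreover $1-g_0=\frac34\phi^2+O(\phi^4)$ and $1-g_{2k}=\phi^2+O(\phi^4)$.*

*(c) For $l\le0$ we have $\langle p_l,p_{3k+1}\rangle^2\le\tau:=(1-g_0)/(1-g_{2k})$.*

*Proof.* Both $G_i$ have trace $\cos^2\phi+2\cos\phi$. They are therefore rotations, about unit axes $a_i$, through the same angle $\chi$, where $\cos\chi=\frac12(\cos^2\phi+2\cos\phi-1)$. For a unit vector $p$,

$$\langle p,G_ip\rangle=\cos\chi+(1-\cos\chi)\langle p,a_i\rangle^2. \tag{3.2}$$

Let $v_l=(\cos\theta_l,\sin\theta_l,0)$ with $\theta_l=(l-2k-\frac12)\phi$, and determine the orbit by $p_0=v_0$. For $0\le l\le2k+1$ we have $p_l=v_l$ when $l$ is even and $p_l=Yv_l$ when $l$ is odd. Both $\langle v_l,Yv_{l+1}\rangle$ and $\langle Yv_l,v_{l+1}\rangle$ equal

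$$h(l)=\cos\phi-\frac{1-\cos\phi}{2}\Big(\cos\phi+\cos\frac{(2k-l)\pi}{4k}\Big).$$

Thus $g_l=h(l)$ for $0\le l\le2k$. The function $h$ decreases on $[-1,2k]$, and $h(2k)=\cos\chi$. Applying $G_i$ to $p$ does not change $\langle p,G_ip\rangle$, so (b) follows.

By (3.2), $p_{3k+1}\perp a_1$, while $1-\langle p_l,a_1\rangle^2=\tau$ for $l\le0$. This gives (c).

For $1\le l\le2k$, the right side of (a) is $g_{l-1}\ge g_l$. For $l\ge2k$, the left side is $\cos\chi$, and (3.2) applies. For $l=0$, the right side is $h(-1)>g_0$, since $G_2^{-1}v_0=Yv_{-1}$.

It remains to treat $l<0$. Let $f(t)$ be the inner product of $a_2$ with the vector obtained by rotating $p_0$ through $-t$ about $a_1$. Then $\langle p_l,a_2\rangle=f(|l|\chi)$. As $k\to\infty$,

$$a_1\to\frac{(0,1,1)}{\sqrt2},\qquad a_2\to\frac{(0,-1,1)}{\sqrt2},\qquad p_0\to\frac{(1,-1,0)}{\sqrt2},\qquad k\chi\to\frac{\sqrt2\,\pi}8<0.6.$$

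Hence $f$ converges in $C^1$ to $\frac12\cos t+\frac1{\sqrt2}\sin t$. This function and its derivative are positive on $[0,0.6]$. For large $k$ we therefore have $\langle p_l,a_2\rangle^2\ge\langle p_0,a_2\rangle^2$ for $-k\le l\le0$. By (3.2), (a) follows from the case $l=0$. □

To repeat this gain, the orbit must enter the place where the two rotations act and then leave it completely. Part (b) of the next lemma arranges this.

**Lemma 3.2.** *There is an absolute $u_0>0$ such that the following objects exist whenever $0<u=\rho/\lambda\le u_0$. Each comes with its own integer $k$ and number $\mu$ satisfying*

$$k\asymp1/\rho,\qquad u^{1/4}\rho\le1-\mu\le2u^{1/4}\rho. \tag{3.3}$$

*(a) A **link** of step $\rho$: an admissible operator $T=\mu R_{\pi/(2k)}$ on a plane with $\|x-Tx\|=\rho\|x\|$.*

*(b) A **block** of step $\rho$: a 24-dimensional space $E$, orthonormal vectors $e^-,e^+\in E$, and admissible operators $T_1$ on $E$ and $T_2$ on $E^\circ=E\ominus\operatorname{span}\{e^-,e^+\}$. Both operators are $\mu$ times an orthogonal operator, and*

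$$\ell_1(e^-)=\rho,\qquad \rho^+:=\ell_1(e^+)\in[1.005\rho,\ 1.01\rho].$$

*The word (3.1) carries $e^-$ to $\mu^{4k+1}e^+$, and each step from a point $x$ has length at most $\rho^+\|x\|$. Where the letter 2 is applied, $x\in E^\circ$ and $\ell_2(x)\ge\ell_1(x)$. Where the letter 1 is applied,*

$$\ell_1(x)^2\ge Q(x):=\ell_2(P_{E^\circ}x)^2+\rho^2\langle x,e^-\rangle^2+(\rho^+)^2\langle x,e^+\rangle^2. \tag{3.4}$$

*Proof.* *Choice of $k$ and $\mu$.* Consider a fixed sequence $s_k=a/k+O(k^{-2})$ with $a>0$, and take $k=\lceil a(1+\sqrt u)/\rho\rceil$. Since $\rho\le u$, we have $s_k=\rho(1-\sqrt u+O(u))$. The equation

$$(1-\mu)^2+\mu s_k^2=\rho^2 \tag{3.5}$$

has the solution

$$1-\mu=\frac{s_k^2}2+\sqrt{\frac{s_k^4}4+\rho^2-s_k^2}=(\sqrt2+o(1))\,u^{1/4}\rho\qquad(u\to0),$$

uniformly in $\lambda$. Thus (3.3) holds for small $u$. If $R$ is orthogonal and $\|I-R\|=O(1/k)$, then $\|I-\mu R\|^2=O(\rho^2)=O(\lambda u\rho)$. So (2.2) also holds for small $u$. Taking $s_k=2\sin(\pi/(4k))$ proves (a).

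*The clock.* On $\mathbb R^2\otimes\mathbb R^2\otimes\mathbb R^2=\mathbb R^8$ let

$$K=R_{\pi/(2k)}\otimes R_{\pi/(2k+2)}\otimes R_{\pi/(4k+2)}.$$

Take a unit product vector $c_0$ and put $c_l=K^lc_0$. Then

$$\langle c_j,c_{j+l}\rangle=\cos\frac{\pi l}{2k}\cos\frac{\pi l}{2k+2}\cos\frac{\pi l}{4k+2},$$

which vanishes for $l=k,\ k+1,\ 2k+1$. Hence the vectors $c_{-k}$ and $c_{k+1}$ and the plane $\Pi=\operatorname{span}\{c_0,c_1\}$ are mutually orthogonal.

Let $K'$ be the rotation of $\Pi$ taking $c_1$ to $c_0$, and let $\kappa=\langle c_0,c_1\rangle$. Then $\langle c,K'c\rangle=\kappa\|c\|^2$ on $\Pi$, and $1-\kappa=9\pi^2/(32k^2)+O(k^{-3})$.

*The block.* With the notation of Lemma 3.1, put

$$E=\mathbb R^8\otimes\mathbb R^3,\qquad e^-=c_{-k}\otimes p_{-k},\qquad e^+=c_{k+1}\otimes p_{3k+1},\qquad T_1=\mu K\otimes G_1.$$

Let $T_2=\mu K'\otimes G_2$ on $\Pi\otimes\mathbb R^3$, and let $T_2=\mu I$ on the orthogonal complement of this subspace in $E^\circ$. Choose $k$ and $\mu$ as above, with

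$$s_k^2=2(1-\kappa g_0)=\frac{75\pi^2}{128k^2}+O(k^{-3}).$$

Both operators are then admissible.

Up to a positive factor, the orbit at index $l$ is $c_{j(l)}\otimes p_l$. Here $j(l)=l$ for $l\le0$, $j(l)=l\bmod2$ for $0\le l\le2k$, and $j(l)=l-2k$ for $l\ge2k$. So the letter 2 is applied only in $\Pi\otimes\mathbb R^3$, and the orbit ends at $\mu^{4k+1}e^+$.

Define the decreasing affine function $\Lambda(g)=(1-\mu)^2+2\mu(1-\kappa g)$. For unit vectors $p$, (2.1) gives

$$\ell_1(c_j\otimes p)^2=\Lambda(\langle p,G_1p\rangle),\qquad \ell_2(c\otimes p)^2=\|c\|^2\Lambda(\langle p,G_2p\rangle)\quad(c\in\Pi). \tag{3.6}$$

Thus $\ell_1(e^-)^2=\Lambda(g_0)=\rho^2$ by (3.5), and $(\rho^+)^2=\Lambda(g_{2k})$. By Lemma 3.1(b), $(\rho^+/\rho)^2\to76/75$ as $u\to0$. This proves the bounds on $\rho^+$ and on the step lengths.

*The comparisons.* For $0\le l\le2k$ the orbit lies in $\Pi\otimes\mathbb R^3$, and the required inequalities follow from (3.6) and Lemma 3.1(a).

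At every other index the letter is 1, and $\ell_1^2=\Lambda(g_l)$ at the normalized point. Decompose $c_{j(l)}$ along $\Pi$, $c_{-k}$, $c_{k+1}$ and their common orthogonal complement. This expresses $Q(c_{j(l)}\otimes p_l)$ as a convex combination of the four numbers

$$\Lambda(\langle p_l,G_2p_l\rangle),\qquad t_-\rho^2+(1-t_-)(1-\mu)^2,\qquad t_+(\rho^+)^2+(1-t_+)(1-\mu)^2,\qquad(1-\mu)^2,$$

where $t_-=\langle p_l,p_{-k}\rangle^2$ and $t_+=\langle p_l,p_{3k+1}\rangle^2$.

The first number is at most $\Lambda(g_l)$ by Lemma 3.1(a). The second and fourth are at most $\rho^2\le\Lambda(g_l)$. For $l>2k$ the third is at most $(\rho^+)^2=\Lambda(g_l)$. For $l<0$, Lemma 3.1(c) and the inequality $(1-\mu)^2\le\Lambda(1)$ bound the third by

$$\tau\Lambda(g_{2k})+(1-\tau)\Lambda(1)=\Lambda(g_0)=\Lambda(g_l).$$

This proves (3.4). □

For orthonormal $f,f'$, a link *from $f$ to $f'$* is a link on their span, oriented so that $T^kf=\mu^kf'$.

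### 3.2. The last iterate has no rate

**Lemma 3.3.** *There is an absolute $u_1>0$ with the following property. For $0<\rho\le u_1\lambda$ there are a finite-dimensional system with $\|T_i\|<1$ and unit starting vector $e$, and a greedy word of length $N\asymp1/\rho$, such that*

$$\|x_N\|\ge\frac12,\qquad\operatorname{res}(x_N)\ge\frac{u_1}2,\qquad\operatorname{res}(x_n)=O\Big(\frac1{1+\lambda(N-n)}\Big)\quad(0\le n\le N).$$

*Moreover, $\ell_1(e)=\rho$ and the line $\mathbb Re$ reduces $T_2$. The orbit is unchanged, and the word stays greedy, if the action of $T_2$ on this line is replaced by a link of step $\rho$ from a new orthogonal direction to $e$.*

*Proof.* Let $u_1\le u_0$ and $\rho_1=\rho$. Take mutually orthogonal blocks $E_j$ of step $\rho_j$, where $\rho_{j+1}=\rho_j^+$, and stop at the first $J$ with $\rho_{J+1}>u_1\lambda$.

The blocks define $T_1$ on $\bigoplus E_j$ and $T_2$ on $\bigoplus E_j^\circ$. For $j<J$, let $T_2$ act as a link of step $\rho_{j+1}$ from $e_j^+$ to $e_{j+1}^-$. On the two remaining lines $\mathbb Re_1^-$ and $\mathbb Re_J^+$, let $T_2$ be multiplication by the number $\mu$ of the corresponding block.

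Start at $e=e_1^-$. Cross each block by its word (3.1), and cross each link by repeating the letter 2.

On $E_j$ we have $\ell_2^2\le Q$, so the word is greedy there by Lemma 3.2. This inequality survives the replacement described in the statement. The orbit also survives it, because the letter 2 is applied only to vectors orthogonal to $e$.

On a link, the vectors $e_j^+$ and $e_{j+1}^-$ lie in different blocks of $T_1$, and $\ell_1$ equals $\rho_{j+1}$ at both. Hence $\ell_1=\ell_2$ on the whole link, and the entire word is greedy.

By (3.3), block $j$ and the link after it take $\asymp1/\rho_j$ steps and multiply the norm by at least $1-O((\rho_j/\lambda)^{1/4})$. The $\rho_j$ grow geometrically, so $N\asymp1/\rho$ and $\|x_N\|\ge1-O(u_1^{1/4})$. Choose $u_1$ so that this is at least $1/2$. Then $\operatorname{res}(x_N)\ge\rho_{J+1}/(2\lambda)\ge u_1/2$.

Finally, if step $n$ belongs to block $j$ or to the link after it, then $\lambda\operatorname{res}(x_n)\le1.01\rho_j$ and $N-n=O(1/\rho_j)$. Together with $\operatorname{res}(x_n)\le1/2$, this gives the last estimate. □

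**Theorem 3.4.** *There are absolute constants $c,C>0$ with the following property. For every $\lambda\in(0,1]$ and $N\ge1$ there are a test pair on a Euclidean space and a unit vector $x_0$ such that the farthest element in (1.1) is unique at each of the first $N$ steps, and*

$$\frac{c}{1+\lambda(N-n)}\le\operatorname{res}(x_n)\le\frac{C}{1+\lambda(N-n)}\qquad(0\le n\le N). \tag{3.7}$$

*Proof.* Choose $\rho$ in Lemma 3.3 so small that the word has at least $N$ letters, and keep its last $N$ steps. The new starting vector has norm in $[1/2,1]$.

Add the system of Lemma 2.4 for this word, with its starting vector scaled to norm $1/(N+1)$. The word becomes strictly greedy, and $0$ is the only common fixed point because $\|T_i\|<1$.

After normalizing the starting vector, we have the upper bound in (3.7), and $\operatorname{res}(x_N)$ is at least an absolute constant. The remaining lower bounds follow from Lemma 2.1(i). □

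Two worst-case quantities are therefore determined up to absolute constants. Over all finite families of nonexpansive mappings with a common fixed point, the supremum of $\operatorname{res}(x_N)/d$ is of order $1$, and the supremum of $\operatorname{res}(x_N)/\operatorname{res}(x_0)$ is of order $1+\lambda N$. Two linear mappings attain both orders.

Next we place infinitely many such rises on one orbit. A plain orthogonal sum does not suffice, because all summands take part in the choice of the letter.

**Lemma 3.5.** *Let $X$ be a finite-dimensional system with $\|T_i\|<1$, and let $a>0$. For arbitrarily large $N$ there are a finite-dimensional system $X'$, with $\|T_i\|<1$ and starting norm at most $a$, and a word of length $N$ that is strictly greedy for $X\oplus X'$ and ends with residual at least $u_1a/8$.*

*Proof.* In this proof, constants may depend on $X$, $a$ and $\lambda$. The system $X'$ has three summands, each with starting norm $a/2$. Choose $\theta_1<\theta_2<1$ with $\theta_1$ larger than $1-\lambda/8$ and larger than the norms of both operators of $X$.

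*First summand.* Let $X_{\rm I}$ be a plane with $(T_1,T_2)=(\theta_1R_\delta,\theta_1I)$, where $\delta>0$ is small enough for (2.2). Its contribution to $\ell_1^2-\ell_2^2$ is a positive constant times $\theta_1^{2n}$, which eventually dominates that of $X$. Hence $X\oplus X_{\rm I}$ has a greedy word $v111\dots$, where $v$ has some finite length $b$. Along any word, its margins are at least $-C\theta_1^{2n}$.

*Second summand.* Take the system of Lemma 3.3 with small $\rho$. Put $M=4b+4$, add new orthonormal directions $f_0,\dots,f_{M-1}$, and let $f_M=e$. For $0\le l<M$ install a copy of the same link of step $\rho$ from $f_l$ to $f_{l+1}$. It belongs to $T_1$ for even $l$ and to $T_2$ for odd $l$. Set $T_2f_0=\mu f_0$, where $\mu$ is the modulus of the link. Then

$$\ell_1(x)=\ell_2(x)=\rho\|x\|$$

on $\operatorname{span}\{f_1,\dots,f_M\}$.

Let $L=\lceil\rho^{-9/8}\rceil$. Choose the starting vector so that the word $v1^L$ carries it to a positive multiple of $f_{2b+3}$. Read backwards, the $L$ letters 1 keep the orbit in $\operatorname{span}\{f_{2b+2},f_{2b+3}\}$. Each letter of $v$ then enlarges its support by at most one index on each side. So this part of the orbit stays in $\operatorname{span}\{f_1,\dots,f_{M-1}\}$, where all margins vanish.

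Continue through the remaining links to $e$, and then follow the word of Lemma 3.3. The resulting word $W$ is greedy for the second summand. It has length $N=L+O(1/\rho)$ and $S=O(1/\rho)$ changes of letter.

Since $1-\mu=O(\rho^{5/4})$, the orbit reaches the direction $e$ with its norm multiplied by $1-o(1)$ as $\rho\to0$. Its final residual is therefore at least $u_1a/8$ for small $\rho$.

*Third summand.* Add the system of Lemma 2.4 for $W$ and $\theta_2$. For $n<b+L$ its margin is positive, while the margins of $X\oplus X_{\rm I}$ and of the second summand are nonnegative. For $n\ge b+L$ the total margin is at least

$$\frac{a^2}4\,c\,\theta_2^{2n}(c/N)^S-C\theta_1^{2n}.$$

This is positive for small $\rho$, because $S\log N=O(\rho^{-1}\log(1/\rho))=o(L)$. □

**Theorem 3.6.** *Let $\lambda\in(0,1]$, and let $\varepsilon_n>0$ tend to zero. There are a test pair on $\ell^2$ and a starting point such that the farthest element in (1.1) is always unique and*

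$$\limsup_{n\to\infty}\frac{\operatorname{res}(x_n)}{\varepsilon_n}=\infty.$$

*Proof.* Starting from the zero system $X_0$, we use Lemma 3.5 to construct systems $X_j=X_{j-1}\oplus X_j'$ and strictly greedy words $W_j$ of increasing lengths $N_j$. Let $m_j>0$ be the least margin of $W_j$ in $X_j$.

At stage $j$, first choose $a_j>0$ with

$$a_j^2\le2^{-j}\min\{1,m_1,\dots,m_{j-1}\}.$$

Then apply the lemma with $a=a_j$ and with $N_j$ so large that $\varepsilon_{N_j}\le a_j/j$.

The orthogonal sum of all the $X_j'$ is a system on a separable Hilbert space. It has no nonzero common fixed point, since no summand has one. The summands after the $j$-th change each margin of $W_j$ by at most $\sum_{l>j}a_l^2<m_j$. Hence every $W_j$ remains strictly greedy, and these words are initial segments of the word of the unique orbit. Finally, $\operatorname{res}(x_{N_j})\ge u_1a_j/8\ge u_1j\,\varepsilon_{N_j}/8$. □

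### 3.3. Failure of norm convergence

**Theorem 3.7.** *Let $\lambda\in(0,1]$ and $\varepsilon\in(0,1)$. There are a test pair on $\ell^2$ and a point $x_0\ne0$ such that the farthest element in (1.1) is always unique, $x_n\rightharpoonup0$, and $\|x_n\|\ge(1-\varepsilon)\|x_0\|$ for all $n$. The Cesàro means of the orbit do not converge in norm.*

*Proof.* Here constants may depend on $\lambda$, but not on the large integer $j_0$. Number the steps from $n=2^{j_0}$. For $2^j\le n<2^{j+1}$, prescribe the letter $i(j)$, equal to 1 for even $j$ and to 2 for odd $j$. Write

$$t=n+\tfrac12,\qquad \xi=t/2^j\in(1,2),\qquad D=\operatorname{dist}(\xi,\{1,2\})\ge2^{-j-1}.$$

We construct one summand that does not converge along this word, and a second summand that makes the word strictly greedy.

*The moving summand.* Take an orthonormal basis $(e_j)_{j\ge j_0-1}$. On $\operatorname{span}\{e_j,e_{j+1}\}$ let

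$$T_{i(j)}=\mu_jR_{\pi/2^{j+1}},\qquad\mu_j=1-4^{1-j}/\lambda,$$

with the rotation turning $e_j$ towards $e_{j+1}$. Let the operator not yet defined at $e_{j_0-1}$ fix that vector. Since $\pi^2/4<4$, condition (2.2) holds for large $j_0$. On the $j$-th plane, the step length $\rho_j$ at unit vectors satisfies $\rho_j^2=\frac{\pi^2}44^{-j}(1+O(4^{-j}))$.

We have $\prod_{l\ge j}\mu_l^{2^l}=1-O(2^{-j})$. Starting at a suitable multiple of $e_{j_0}$, the orbit is therefore

$$z_n=\zeta_n(\cos\vartheta\,e_j+\sin\vartheta\,e_{j+1}),\qquad\vartheta=\frac\pi2\Big(\frac n{2^j}-1\Big),\qquad1\le\zeta_n\le1+O(2^{-j}).$$

Its margin is

$$\zeta_n^2\big(\rho_j^2-\rho_{j-1}^2\cos^2\vartheta-\rho_{j+1}^2\sin^2\vartheta\big)=4^{-j}\big(\psi(\xi)+O(2^{-j})\big), \tag{3.8}$$

where

$$\psi(\xi)=\frac{\pi^2}4\Big(1-4\cos^2\frac{\pi(\xi-1)}2-\frac14\sin^2\frac{\pi(\xi-1)}2\Big).$$

Note that $\psi(1)=-3\pi^2/4$ and $\psi(2)=3\pi^2/16$.

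*The steering summand.* Put

$$\Phi(t)=t^{-3/2}\sin(\pi\log_2t)+\frac{3\pi^2}4\,t^{-2}\cos(\pi\log_2t).$$

Apply the identity $t^{-z}=\Gamma(z)^{-1}\int_0^\infty s^{z-1}e^{-st}\,ds$ with $z=\frac32-\frac{i\pi}{\ln2}$ and with $z=2-\frac{i\pi}{\ln2}$. Taking imaginary and real parts gives

$$\Phi(t)=\int_0^\infty b(s)e^{-st}\,ds$$

for a real function $b$ with $|b(s)|=O(s^{1/2}+s)$.

On $L^2((0,\lambda/4);\mathbb R^2)$ define the two operators pointwise. With $\delta(s)=\frac12\sqrt{\lambda s}$, let

$$(T_1,T_2)=(e^{-s/2}R_{\delta(s)},\ e^{-s/2}I)$$

where $b(s)\ge0$, and interchange the two operators elsewhere. They are admissible because (2.2) holds at every $s$. Indeed,

$$\frac{s^2}4+\frac{\lambda s}4\le\frac{5\lambda s}{16}\le\min\Big\{\lambda(1-e^{-s/2}),\ \frac{\lambda^2}4\Big\}.$$

Let $q(s)=2e^{-s/2}(1-\cos\delta(s))\asymp s$. Both operators multiply the pointwise squared norm by $e^{-s}$. We can thus choose the starting vector so that the orbit satisfies

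$$|y_n(s)|^2=|b(s)|\,e^{-st}/q(s).$$

This function is integrable, and $\|y_n\|^2=O(t^{-1/2})$. By (2.1),

$$\ell_1(y_n)^2-\ell_2(y_n)^2=\int_0^{\lambda/4}b(s)e^{-st}\,ds=\Phi(t)+O(e^{-\lambda t/8}). \tag{3.9}$$

*The sum.* Let $x_n=(z_n,y_n)$. Its margin is (3.8) plus $(-1)^j$ times (3.9), that is,

$$2^{-3j/2}\xi^{-3/2}\sin(\pi\log_2\xi)+4^{-j}\Big[\psi(\xi)+\frac{3\pi^2}4\,\xi^{-2}\cos(\pi\log_2\xi)\Big]+O(8^{-j}).$$

The bracket is smooth and vanishes at $\xi=1$ and $\xi=2$, so it is $O(D)$. Also $8^{-j}\le2\cdot4^{-j}D$, while the first term is at least $c\,2^{-3j/2}D$. The margin is therefore at least

$$(c\,2^{-3j/2}-C4^{-j})\,D,$$

which is positive when $j_0$ is large. The prescribed word is strictly greedy.

Neither summand has a nonzero common fixed point. We have $y_n\to0$, $z_n\rightharpoonup0$ and $\|x_n\|\ge1$. The starting norm tends to 1 as $j_0\to\infty$, which gives the stated lower bound.

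Finally, let $2^{j+1}\le n<2^{j+2}$ with $j\ge j_0$. All the $z_l$ have nonnegative coordinates, and $\langle z_l,e_j+e_{j+1}\rangle\ge1$ for the $2^j$ indices $l\in[2^j,2^{j+1})$. The mean of the iterates up to step $n$ thus has norm at least $1/(4\sqrt2)$. These means converge weakly to zero, so they do not converge in norm. □

We now return to the split problem, using the notation of [8].

**Corollary 3.8.** *The orbits of Theorems 3.4, 3.6 and 3.7 are generated by Algorithms 3.1 and 3.2 of [8] on problems that satisfy all assumptions of that paper and have solution set $\{0\}$. This can be done in either of two ways:*

*(a) through Step 5, with two linear mappings and any constant $\delta_n\equiv\delta\in(0,1)$;*

*(b) through Step 7, with two bifunctions given by bounded monotone linear operators, a constant resolvent parameter $r$, and any constant $\mu_n\in(0,1)$ in Algorithm 3.1 or any constant $\eta_n\in(0,2]$ in Algorithm 3.2.*

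*The remaining parameters may be any permitted ones. In particular, Theorems 3.6 and 3.14 of [8] fail for linear data.*

*Proof.* Take $H_1=H_2=C=D=H$, $A=I$, a single bifunction $f=0$ and a single mapping $V=I$. Condition I holds, every $\epsilon$-subgradient of $f$ is zero, and Steps 1–3 return the current point.

For (a), take $g=0$ and the test pair for $\lambda=1-\delta$. Steps 4–5 are (1.1), and Steps 6–8 change nothing.

For (b), use only the identity in Step 4. Since $\|I-U_j\|\le1/2$ and $U_j$ is firmly nonexpansive, the operator $B_j=(U_j^{-1}-I)/r$ is bounded and monotone. The bifunction $g_j(u,v)=\langle B_ju,v-u\rangle$ satisfies Condition II, and its resolvent is $U_j$. Steps 6–8 are then (1.1), with $\lambda=\mu_n$ in Algorithm 3.1 and $\lambda=\eta_n/2$ in Algorithm 3.2. □

## Conclusions

For a constant relaxation parameter in $(0,1)$, the farthest-element rule guarantees weak convergence and square-summable residuals. Even for two linear firmly nonexpansive mappings, these guarantees cannot be improved to norm convergence or to any dimension-free rate for the last iterate. Averaging the same mappings with fixed equal weights provides both. To obtain a guaranteed accuracy from the farthest-element rule, one should return the iterate with the smallest residual, which the rule computes anyway.

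Our constructions use rotations. They do not decide whether the same failures occur for self-adjoint mappings, such as the proximal mappings of convex quadratic forms.
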